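# HOW RARE A MAXIMIZER CAN ITERATIVE VALUE-GUIDED TILTING REACH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative value-guided tilting (IVT) fine-tunes a masked diffusion model through many small reward tilts, with the aim of reaching sequences that the base model rarely generates. We ask how rare these sequences may be when rollouts come from the usual $N$-step parallel sampler, while the pretrained denoiser, the critic and the distillation are exact. Suppose that the unique reward maximizer has base probability $p$. For fixed length, vocabulary and reward gap, we prove that the worst-case total variation error along the entire tilt path is of order $\min\{1,1/(Np)\}$. Below the threshold $p\asymp1/N$, failure can be permanent: IVT drives the probability of the maximizer to zero while the target concentrates on it. This can happen even for a uniform base distribution, for which a single large tilt returns the exact denoiser. Fitting the critic on completions of masked states, in place of re-masked rollouts, restores convergence to the maximizer for every $N$ and $p$.

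## 1 INTRODUCTION

Reward fine-tuning seeks to turn a generative model for a distribution $p^0$ into a model for

$$p^a(x)\propto p^0(x)\,\mathrm e^{ar(x)}, \tag{1}$$

where $r$ is a reward and $a$ is large. For masked diffusion models (Sahoo et al., 2024), the required change of denoiser is a conditional exponential moment of the reward (Wan et al., 2026). This moment is hard to estimate when good sequences are rare under $p^0$.

Chemaou et al. (2026) address this difficulty by annealing, in analogy with rare-event simulation. Each phase of their method, IVT, draws rollouts from the current model, masks them again, fits a critic to the masked sequences, and multiplies the denoiser by the critic. Their guarantees assume an exact reverse process, under which an exact critic reaches arbitrarily rare sequences. In practice, rollouts are decoded in parallel. Their DNA experiment uses 32 steps for 200 positions.

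For a fixed model, parallel decoding causes an error that can be reduced afterwards by taking more steps. In IVT, this error enters the critic and is then stored in the denoiser. This raises a question about the purpose of the method: *with unlimited data and perfect optimization, how rare a sequence can IVT reach with an $N$-step sampler?*

We make four contributions.

- We bound the error of IVT by $C/(Np)$, where $p$ is the base probability of the maximizer. The constant does not depend on the base distribution, the total tilt or the number of phases (Theorem 3.1). This order is attained (Corollary 4.3).
- For every $N\ge2$, we give an example with $p\asymp1/N$ in which IVT eliminates the maximizer, however small the tilt increments are (Theorem 4.1).
- We show that annealing itself can cause the failure. On one instance, a single phase gives the exact tilted denoiser, while every schedule with small increments loses the maximizer (Theorem 4.4).
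- We identify two ways to avoid the loss. Two-valued rewards only suffer a delay (Proposition 5.1), and a critic fitted on completions always finds a unique maximizer (Theorem 5.2).

**Notation.** Clean sequences are $x\in[K]^L$. A *state* is an element $s$ of $\mathsf S=([K]\cup\{\mathsf m\})^L$, where $\mathsf m$ is the mask. Its masked positions form the set $\mathcal M(s)$, and $s^{\ell\to y}$ is the state obtained by writing $y$ at position $\ell$. For $\ell\in\mathcal M(s)$, we call $s^{\ell\to y}$ a child of $s$. The fully masked state is $\varnothing$. We write $s\preceq t$ if $t$ agrees with $s$ outside $\mathcal M(s)$. For a measure $q$ on clean sequences, $q(s)=\sum_{x\succeq s}q(x)$, and $q(\cdot\mid s)$ is the corresponding conditional law.

## 2 PRELIMINARIES ON PARALLEL SAMPLING AND IVT

**The sampler.** A denoiser assigns a distribution $d^\ell(\cdot\mid s)$ on $[K]$ to each state $s$ and each $\ell\in\mathcal M(s)$. The exact denoiser of $p$ is $p(s^{\ell\to y})/p(s)$. It does not depend on diffusion time (Ou et al., 2025).

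A *plan* is an ordered partition $(B_1,B_2,\dots)$ of the masked positions into nonempty blocks. The sampler draws a plan and fills its blocks in order. The tokens of a block are drawn independently from the denoiser at the current state. A plan is *sequential* if all its blocks are singletons. Set

$$\eta=\mathbb P(\text{the plan is not sequential}).$$

A sequential plan run with the exact denoiser of $p$ produces $p$.

The *$N$-step sampler* is the ancestral sampler with a linear noise schedule and a uniform grid. It assigns each position an independent uniform step in $[N]$, so that $\eta\le\binom L2/N$. Its plan is *exchangeable*, meaning that its law is invariant under permutations of the positions.

**The exact update.** Let $p^0$ have full support, and let $d_0$ be its exact denoiser. Fix tilt levels $0=a_0<a_1<\cdots$ tending to infinity, and put $\delta_j=a_{j+1}-a_j$. Let $q_j$ be the output law of the sampler run with $d_j$. The two regressions of Chemaou et al. (2026), solved at the population level, give the *exponential* and *first-order* critics

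$$F_j(s)=\mathbb E_{q_j(\cdot\mid s)}\big[\mathrm e^{\delta_jr}\big]\qquad\text{and}\qquad F_j(s)=\exp\big(\delta_j\,\mathbb E_{q_j(\cdot\mid s)}[r]\big). \tag{2}$$

By Jensen's inequality, the first expression is at least the second. Exact distillation sets $d_{j+1}^\ell(y\mid s)\propto d_j^\ell(y\mid s)F_j(s^{\ell\to y})$.

We describe this iteration by one *weight* per state:

$$u_0(s)=p^0(s),\qquad u_{j+1}(s)=u_j(s)F_j(s),\qquad d_j^\ell(y\mid s)=\frac{u_j(s^{\ell\to y})}{U_j(s,\ell)}, \tag{3}$$

where $U_j(s,\ell)=\sum_yu_j(s^{\ell\to y})$. With the exponential critic and $\eta=0$, induction gives $q_j=p^{a_j}$. For this critic, parallel decoding is therefore the only source of error.

## 3 UNIFORM ACCURACY ALONG THE TILT PATH

We first show that IVT succeeds when the maximizer is sufficiently likely compared with $\eta$.

**H1** (Reward gap). There are a sequence $x_\star$ and $\Delta\in(0,1]$ such that $-1\le r(x)-r(x_\star)\le-\Delta$ for all $x\ne x_\star$. We write $p_\star=p^0(x_\star)$.

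**H2** (Moderate increments). For every $j$, $\delta_j\le1$.

**Theorem 3.1.** *Assume H1 and H2, and use the exponential critic. There is $C=C(L,K,\Delta)$ such that, for every base distribution and every law of the plan,*

$$\sup_{j\ge0}\|q_j-p^{a_j}\|_{\rm TV}\le C\,\frac{\eta}{p_\star}.$$

*If $p_\star\ge C\eta$, then also $1-q_j(x_\star)\le2L\,\mathrm e^{-\Delta a_j}/p_\star$ for every $j$.*

*Proof.* See Section B.2. □

A direct Grönwall argument would lose a factor exponential in the total tilt. We avoid this by ordering the states by their mass under the target. Errors pass from smaller to larger mass, up to terms that are summable over all phases, and the order changes only a bounded number of times.

One could instead define the target by tilting $q_0$. This moves it by at most $2\eta/p_\star$ in total variation and leaves its limit unchanged.

## 4 LOSS OF RARE MAXIMIZERS

**A model with three valid words.** Let $K=3$ and $L\ge3$, and write $\mathbf y=(y,\dots,y)$. For $\rho_1,\rho_2\in[0,1)$, set

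$$r(\mathbf 1)=\rho_1,\qquad r(\mathbf 2)=\rho_2,\qquad r(\mathbf 3)=1,\qquad r=0\ \text{ elsewhere}. \tag{4}$$

Thus $x_\star=\mathbf 3$. For $0<\mu\le1/100$ and $0<\varepsilon\le\mu/L$, take

$$p^0(x)=\tfrac{1-\mu-\varepsilon}{2}\,\mathbb I\{x\in\{\mathbf 1,\mathbf 2\}\}+\mu\,\mathbb I\{x=\mathbf 3\}+\varepsilon3^{-L}. \tag{5}$$

Then $\mu\le p_\star\le2\mu$. Throughout this section the plan is exchangeable, and

$$\kappa=\mathbb P(|B_1|\ge2,\ 1\notin B_1)>0,\qquad b=\mathbb E|B_1|\le L.$$

For the $N$-step sampler with $N\ge2$, the event $B_1=\{2,3\}$ gives

$$\kappa\ge N^{-2}\sum_{n=1}^N(1-n/N)^{L-2}\ge\frac{2^{2-L}}{3N}. \tag{6}$$

When $L=3$, we have $\kappa=(N-1)/(2N^2)$ and $b=1+3\kappa+2/N^2$.

**Theorem 4.1.** *Consider (4) and (5), with $\rho=\min\{\rho_1,\rho_2\}>0$ and $\delta_j\le\bar\delta$ for all $j$. Suppose that*

$$\mu\le\frac{\kappa\rho}{10\,b}\,\mathrm e^{-(1-\rho)\bar\delta}. \tag{7}$$

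*Then, for either critic, $q_j(x_\star)\le\frac54\mu$ for every $j$, and $q_j(x_\star)\to0$. In particular, $\|q_j-p^{a_j}\|_{\rm TV}\to1$.*

*Proof.* See Section B.3. □

Taking $\rho_1,\rho_2$ small keeps the expected reward at an arbitrarily small fraction of the optimum.

**Why the critic is misled.** With probability of order $\kappa$, the sampler begins by writing a 1 and a 2 simultaneously. The sequence is then worthless, and the denoiser fills the other positions uniformly. When $\mu\ll\kappa$, most rollouts that contain a 3 are of this kind.

Re-masking erases the order in which tokens were written. The critic therefore assigns a low value to the state containing a single 3, although the model started there would usually earn reward 1 when $\varepsilon\ll\mu$. IVT responds by making 3 less likely as a first token. This removes the good rollouts containing a 3 and leaves the bad ones.

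**Longer sequences and larger vocabularies.** Two operations preserve the dynamics, by induction in (3). We may append independent uniform positions that the reward ignores. We may also split token 1 or 2 into equiprobable copies that the reward does not distinguish.

For example, take three active positions among 200, $N=32$, $\delta_j=1/4$ and $\rho_1=\rho_2=1/2$. Condition (7) holds for $\mu=6\cdot10^{-4}$. An initial bank of 65,536 rollouts contains more than 35 optimal sequences on average, yet exact IVT eliminates them. The length, step count, increment and bank size are those of the DNA experiment of Chemaou et al. (2026). The base distribution and reward are ours.

**The order of the error.** When $\rho_1=\rho_2=0$, the reward is the indicator of a rare event. The target concentrates on this event at a tilt of order $\log(1/\mu)$. IVT can need exponentially more.

**Proposition 4.2.** *Consider (4) and (5) with $\rho_1=\rho_2=0$.*

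*(a) Under H2 and for either critic, $q_j(x_\star)\le3\mu$ whenever $a_j\le\kappa/(40\mu)$.*

*(b) With the exponential critic, $\delta_j=1$ and $\varepsilon$ small enough,*
$$\sup_j\|q_j-p^{a_j}\|_{\rm TV}\ge\tfrac1{100}\min\{1,\kappa/\mu\}.$$

*Proof.* See Section B.4. □

**Corollary 4.3.** *Fix $L,K\ge3$ and $\Delta\in(0,1]$. Let $N\ge2$ and $0<p\le1/100$, and use the $N$-step sampler with the exponential critic. Then*

$$\sup\|q_j-p^{a_j}\|_{\rm TV}\asymp\min\Big\{1,\frac1{Np}\Big\},$$

*with constants depending only on $L,K,\Delta$. The supremum is over all phases and all instances satisfying H1, H2 and $p_\star\ge p$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, apply Proposition 4.2(b) with $\mu=p$, use (6), and split token 1 if $K>3$. □

**One phase against many.** Under (5), the first bank of rollouts is already inexact. The loss also occurs when that bank is exact.

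**Theorem 4.4.** *Let $L=3$ and consider (4) with $\rho_1=\rho_2=\rho>0$. Let $p^0$ have independent coordinates with law $(\frac{1-\nu}2,\frac{1-\nu}2,\nu)$, where $0<\nu\le(\kappa\rho/160)^{10/\rho}$.*

*(a) For every $A>0$, one phase of size $A$ with the exponential critic returns the exact denoiser of $p^A$. Its output is within $\eta$ of $p^A$ in total variation.*

*(b) Under H2 and for either critic, $q_j(x_\star)\le3\nu\,\mathrm e^{-\rho a_j/5}$ for every $j$.*

*Proof.* See Section B.5. □

If $1/\nu$ is an odd integer, splitting tokens 1 and 2 makes $p^0$ uniform. For fixed $\rho$, the required vocabulary size is polynomial in $N$.

## 5 RECOVERING THE MAXIMIZER

**Two-valued rewards.** Theorem 4.1 needs only three reward values. With two values, IVT eventually succeeds up to the error of the sampler, however rare the event is.

**Proposition 5.1.** *Let $r$ be the indicator of a nonempty set $\mathsf G\subseteq[K]^L$. For either critic, and for any initial denoiser with positive entries, $\liminf_jq_j(\mathsf G)\ge1-\eta$.*

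*Proof.* See Section B.6. □

Giving partial credit to inferior sequences can thus turn a delay into a permanent loss.

**A critic fitted on completions.** For each phase and each state $s$, choose any law for a plan of $\mathcal M(s)$. Let $q_j^s$ be the law obtained by completing $s$ with this plan and the denoiser $d_j$. The *completion critics* replace $q_j(\cdot\mid s)$ by $q_j^s$ in (2). The two laws agree for an exact denoiser and sequential plans.

**Theorem 5.2.** *Assume H1 and H2.*

*(a) For either completion critic and arbitrary plans,*
$$1-q_j(x_\star)\le L\exp\Big\{L\Delta^{1-L}\big(\log(L/p_\star)+2\big)-\Delta a_j\Big\}.$$

*(b) Suppose that each completion plan is exchangeable and is sequential with probability at least $1-\eta$. For the exponential completion critic,*
$$1-q_j(x_\star)\le\frac L{p_\star}\,\mathrm e^{-(\Delta-4L\eta)a_j}.$$

*Proof.* See Section B.7. □

The required tilt is again logarithmic in $1/p_\star$, and part (a) holds even for one-step sampling. For $N\ge2$, the $N$-step sampler visits every state with positive probability. Given a visit to $s$, its output is a completion of $s$ under some random plan. Regressing on the states stored during rollouts therefore gives an instance of (a), without restarting the sampler.

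**Scope.** Our results concern population updates and plans chosen before the tokens are drawn. They do not cover confidence-based decoding, and we do not claim that the loss occurs on the published benchmarks. Corollary 4.3 is sharp in $N$ and $p$, but the constant in Theorem 3.1 grows very quickly with $L$ and $K$. We leave its optimal size open.

## REFERENCES

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

J. Chemaou, L.-T.-N. Pham, G. Conforti, E. Moulines, Y. Janati, and A. Durmus. Iterative value-guided tilting for fine-tuning discrete diffusion models, 2026. arXiv:2612.17203. We also use the conference submission of the same title.

Y. Chen, S. Wang, P. Potaptchik, J. Kim, and M. S. Albergo. Discrete tilt matching, 2026. arXiv:2604.18739.

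J. F. Crow and M. Kimura. Evolution in sexual and asexual populations. *The American Naturalist*, 99, 1965.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

V. Gromadskii, D. Li, S. Gourevitch, Y. Janati, E. Moulines, M. Panov, and A. Korotin. IDRF: Inverse-distilled reward fine-tuning of masked discrete diffusion models, 2026. arXiv:2610.03641.

Z. Han. Sampler drift and learning error in self-distilled masked diffusion language models, 2026. arXiv:2611.39463.

N. Levinson. The asymptotic nature of solutions of linear systems of differential equations. *Duke Mathematical Journal*, 15, 1948.

X. Li et al. Derivative-free guidance in continuous and discrete diffusion models with soft value-based decoding, 2024. arXiv:2408.08252.

P. A. Ortega et al. Shaking the foundations: Delusions in sequence models for interaction and control, 2021. arXiv:2110.10819.

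J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. In *ICLR*, 2025.

Y. Qian, Y. Ouyang, Z. Wan, and H. Zha. Iterative exact discrete guidance for energy-based sampling, 2026. arXiv:2609.37043.

S. S. Sahoo et al. Simple and effective masked diffusion language models. In *NeurIPS*, 2024.

Z. Wan, Y. Ouyang, L. Xie, F. Fang, H. Zha, and G. Cheng. Discrete guidance matching: Exact guidance for discrete flow matching. In *ICLR*, 2026.

## A BACKGROUND AND RELATED WORK

### A.1 Comparison with the closest results

Chemaou et al. (2026) give two guarantees for IVT. Theorem 5.1 of their submission bounds the KL error after $J$ phases by a multiple of $\varepsilon^{2^{-J}}$, where $\varepsilon$ is the largest learning error. Theorem 6.2 of the arXiv version is linear in the accumulated learning errors, with a prefactor exponential in the product of length and total tilt. Both assume control of density ratios along the run, and both exclude discretization. We treat that remaining error, without density-ratio assumptions and uniformly in the total tilt. We do not treat learning errors.

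Han (2026) studies repeated retraining on the output of a parallel sampler, in a theoretical model without reward tilting. That work uses the same description by random plans. It shows, with a copy example related to (5), that one parallel step can make a rare context frequent. This effect is the starting point of our construction. The feedback through the critic, the permanent loss and the matching upper bound are what we add.

Discrete Tilt Matching (Chen et al., 2026) has the same population target as IVT under exact sampling. Under parallel sampling the two methods separate. Without its control variate, the former returns the exact denoiser of $\tilde p_{j+1}\propto q_j\mathrm e^{\delta r}$. Since $q_j\ge(1-\eta)\tilde p_j$, normalizing $r(x_\star)=0$ gives

$$\tilde p_{j+1}(x_\star)\ge(1-\eta)\,\tilde p_j(x_\star)\big/\mathbb E_{q_j}[\mathrm e^{\delta r}].$$

For a constant increment $\delta$, this forces $\limsup_j\mathbb E_{q_j}[\mathrm e^{\delta r}]\ge1-\eta$. Under H1, it follows that $\limsup_jq_j(x_\star)\ge1-\eta/(1-\mathrm e^{-\Delta\delta})$, whatever $p_\star$ is. Theorem 4.1 rules out any such guarantee for IVT.

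### A.2 Broader related work

Qian et al. (2026) use annealed guidance for energy-based sampling. Gromadskii et al. (2026) find experimentally, for a distillation regularizer, that rollout states work better than re-masked samples. Li et al. (2024) use values of sampler states for inference-time guidance.

The distinction between $q_j(\cdot\mid s)$ and $q_j^s$ is that between conditioning and intervening, whose role in sequence models is discussed by Ortega et al. (2021). Parallel decoding also resembles recombination, which can stop a favorable combination of alleles from spreading (Crow and Kimura, 1965). That barrier compares the selective advantage with the recombination rate. In Theorem 4.1 the advantage stays fixed as $N$ grows, and the barrier concerns the initial frequency.

The proof of Theorem 3.1 uses the classical idea that summable perturbations preserve the boundedness of linear dynamics (see Levinson, 1948). The telescoping argument for Theorem 5.2(b) adapts the analysis of multiplicative policy updates (Even-Dar et al., 2009; Agarwal et al., 2021).

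## B PROOFS

### B.1 Two elementary bounds

Assume H2, and let $\phi:[0,\infty)\to[0,1]$ be nonincreasing. For $a\in[a_j,a_{j+1}]$ we have $\phi(a_j)\le\phi((a-1)_+)$. Hence

$$\sum_j\delta_j\phi(a_j)\le1+\int_0^\infty\phi(a)\,\mathrm da. \tag{8}$$

Adding a constant to $r$ does not change the denoisers. Under H1, we may therefore take $r(x_\star)=0$. We do so in the next lemma and in Sections B.2 and B.7.

**Lemma B.1.** *Assume H1, and use any critic from Section 2 or 5. If $s\not\preceq x_\star$, then $F_j(s)\le\mathrm e^{-\Delta\delta_j}$. If $s\preceq x_\star$ and $u_j(t)\ge c$ whenever $s\prec t\preceq x_\star$, then completing $s$ with $d_j$ and any plan misses $x_\star$ with probability at most $L\mathrm e^{-\Delta a_j}/c$.*

*Proof.* Every completion of a state $s\not\preceq x_\star$ has reward at most $-\Delta$, which gives the first claim. Consequently, at any state $t\preceq x_\star$ and any masked position, the incorrect children have total weight at most $\mathrm e^{-\Delta a_j}$. If $t\succeq s$, the correct child has weight at least $c$. Take a union bound over the position of the first error. □

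### B.2 Proof of Theorem 3.1

Define

$$z_j(x)=p^0(x)\mathrm e^{a_jr(x)},\qquad g_j(x)=\mathrm e^{\delta_jr(x)},\qquad F_j^*(s)=\frac{z_{j+1}(s)}{z_j(s)},\qquad Q_j=z_j(\varnothing)\,q_j.$$

The masses $z_j(s)$ are nonincreasing in $j$, and $z_j(x_\star)=p_\star$. The denoiser does not use $u_j(\varnothing)$, so in this proof we redefine it as $z_j(\varnothing)$. Put $\xi_j(s)=u_j(s)-z_j(s)$ and $\|\xi_j\|=\max_s|\xi_j(s)|$. Then $\xi_0=0$, and $\xi_j$ vanishes at $\varnothing$ and at clean sequences. The letter $C$ denotes constants depending only on $L,K,\Delta$.

We will use the quantity

$$\chi_j=\sum_{x,x'}\frac{\min\{z_j(x),z_j(x')\}}{\max\{z_j(x),z_j(x')\}}\,|g_j(x)-g_j(x')|.$$

For a pair with $\lambda=r(x)-r(x')\ne0$, the summand is at most $\delta_j|\lambda|\mathrm e^{-|c+\lambda a_j|}$, where $c=\log(p^0(x)/p^0(x'))$. Since $|\lambda|\delta_j\le1$, its sum over $j$ is at most $\mathrm e\int_{\mathbb R}|\lambda|\mathrm e^{-|c+\lambda a|}\mathrm da=2\mathrm e$. Thus

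$$\sum_j\chi_j\le2\mathrm eK^{2L}. \tag{9}$$

**Lemma B.2.** *There is $M=M(L,K,\Delta)\ge2K$ with the following property. Let $i\le i'\le\infty$ and $\tau\ge\eta$. Divide the states into light and heavy ones, with every $s\preceq x_\star$ heavy. Suppose that $\|\xi_i\|\le\tau$ and that $z_i(s)\le\tau$ for light $s$. Suppose also that, for $i\le j<i'$,*

*(i) $z_j(s)\ge M^2\tau$ for every heavy $s$;*

*(ii) for all states $s,t$, the sign of $z_j(s)-z_j(t)$, in $\{-,0,+\}$, is the same as at phase $i$.*

*Then $\|\xi_j\|\le M\tau$ for all finite $j\in[i,i']$. Moreover, for $i\le j<i'$, we have $\max_x|Q_j(x)-z_j(x)|\le M^2\tau$, and $u_j(s)\ge p_\star/2$ for all $s\preceq x_\star$.*

*Proof.* No constant $C$ below depends on $M$. Put $\tau_j=\tau\mathrm e^{-\Delta(a_j-a_i)}$. For light $s$ we have $u_i(s)\le2\tau$ and $s\not\preceq x_\star$, so Lemma B.1 gives

$$u_j(s),\ z_j(s),\ |\xi_j(s)|\le2\tau_j\qquad(j\ge i). \tag{10}$$

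We argue by induction. Let $n\in(i,i']$ be finite, and assume $\|\xi_j\|\le M\tau$ for $i\le j<n$. For these $j$ and every heavy $s$, condition (i) puts both $u_j(s)$ and $U_j(s,\ell)$ in $[z_j(s)/2,\,3z_j(s)/2]$. In particular, $u_j(s)\ge p_\star/2$ for $s\preceq x_\star$. We omit the index $j$ in the first two steps where no confusion can arise.

**Step 1: the generated law.** We claim that

$$|Q(x)-z(x)|\le C\tau_j+C\sum_{t\text{ heavy}}\frac{z(x)}{\max\{z(x),z(t)\}}\,|\xi(t)|. \tag{11}$$

It suffices to prove this for each fixed plan.

Consider a sequential plan with order $\sigma$, and let $\varnothing=s_0\prec\cdots\prec s_L=x$ be its path to $x$. The probability of reaching $s_k$, multiplied by $z(\varnothing)$, equals

$$u(s_k)\prod_{h<k}\frac{u(s_h)}{U(s_h,\sigma_{h+1})}.$$

Each factor with $s_h$ heavy lies in $[1/3,3]$. If the path has a first light state $s_k$, then (10) bounds both $Q(x)$ and $z(x)$ by $C\tau_j$.

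Otherwise, take $k=L$ and use $u(x)=z(x)$. The factor at $s_h$ differs from 1 by at most $2\sum_t|\xi(t)|/z(s_h)$, where $t$ runs over $s_h$ and its children at position $\sigma_{h+1}$. For these $t$ we have $z(s_h)\ge\max\{z(x),z(t)\}$. This gives (11), the light children being covered by (10).

Now consider a nonsequential plan. By Lemma B.1, its output misses $x_\star$ with probability at most $\min\{1,2L\mathrm e^{-\Delta a_j}/p_\star\}$. The same bound holds for $p^{a_j}$, so it also bounds the difference of the two laws at any point. Since $z(\varnothing)\le p_\star+\mathrm e^{-\Delta a_j}$, such a plan has $|Q(x)-z(x)|\le(2L+1)\mathrm e^{-\Delta a_j}$. Here we use the weight of these plans in the average: it is $\eta\le\tau$ in total, so together they contribute at most $C\tau_j$. This proves (11) for $Q_j$.

The right side of (11) is at most $CM\tau$. For large $M$, this is at most $M^2\tau/(2K^L)$. We obtain the stated bound on $Q_j-z_j$, and also $Q(s)\ge z(s)/2$ for heavy $s$.

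**Step 2: the error recursion.** Let $s\ne\varnothing$ be heavy. Since $\sum_{x\succeq s}z(x)(g(x)-F^*(s))=0$, we have

$$\xi_{j+1}(s)=F^*(s)\xi(s)+\frac{u(s)}{Q(s)}\sum_{x,x'\succeq s}\big(Q(x)-z(x)\big)\frac{z(x')}{z(s)}\big(g(x)-g(x')\big).$$

Here $u(s)/Q(s)\le3$ and $|g(x)-g(x')|\le\delta_j$. Insert (11). Its first term contributes $C\delta_j\tau_j$. The others contribute a bounded number of terms $C\gamma|\xi(t)|$, with $t$ heavy and

$$\gamma=\frac{z(x')}{z(s)}\cdot\frac{z(x)}{\max\{z(x),z(t)\}}\cdot|g(x)-g(x')|.$$

Write $t<s$ if $z(t)<z(s)$, and call $t$ *low* if $z(t)<p_\star$. By (ii), these notions do not depend on $j$. There are three cases.

- If $z(t)\ge z(x')$, both denominators are at least $\max\{z(x),z(x')\}$. Thus $\gamma\le\chi_j$.
- If $z(t)<z(x')$ and $t$ is low, then $t<s$ and $\gamma\le\delta_j$.
- If $z(t)<z(x')$ and $t$ is not low, then $t<s$ and $x'\ne x_\star$. Hence $1-g(x')\ge\Delta\delta_j/2$, and $\gamma\le\delta_jz(x')/z(s)\le\frac2\Delta(1-F^*(s))$.

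With $f_j=C\delta_j\tau_j+C\chi_j\|\xi_j\|$ and sums restricted to heavy states, we obtain

$$\begin{aligned}|\xi_{j+1}(s)|\le{}&F_j^*(s)|\xi_j(s)|+f_j+C\delta_j\sum_{t<s,\ t\text{ low}}|\xi_j(t)|\\&+C\big(1-F_j^*(s)\big)\sum_{t<s,\ t\text{ not low}}|\xi_j(t)|.\end{aligned} \tag{12}$$

**Step 3: solving the triangular system.** Fix $k\in[i,n]$ and put $D=\tau+\sum_{i\le j<k}f_j$. We show, by induction along the order $<$, that every heavy $s$ satisfies

$$\max_{i\le j\le k}|\xi_j(s)|\le CD,\qquad\text{and}\qquad\sum_{i\le j<k}\delta_j|\xi_j(s)|\le CD\ \text{ if $s$ is low}. \tag{13}$$

The claim is trivial for $s=\varnothing$. If $s$ is low, the last sum in (12) is empty. Also $s\not\preceq x_\star$, so $F_j^*(s)\le1-\Delta\delta_j/2$. Summing (12) and applying (13) to the states $t<s$ gives, for each $h\in[i,k]$,

$$|\xi_h(s)|+\frac\Delta2\sum_{i\le j<h}\delta_j|\xi_j(s)|\le CD.$$

If $s$ is not low, the last term of (12) is at most $(1-F_j^*(s))H$, for some $H\le CD$ independent of $j$. Therefore

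$$\max\{|\xi_{j+1}(s)|,H\}\le\max\{|\xi_j(s)|,H\}+f_j+C\delta_j\sum_{t<s,\ t\text{ low}}|\xi_j(t)|.$$

Summing proves (13). The constant is enlarged at most $|\mathsf S|$ times.

Combining (8), (10) and (13) yields

$$\|\xi_k\|\le C\tau+C\sum_{i\le j<k}\chi_j\|\xi_j\|\qquad(i\le k\le n).$$

The discrete Grönwall inequality and (9) give $\|\xi_n\|\le C'\tau$, with $C'$ independent of $M$. Choosing $M\ge C'$ closes the induction. □

**Completion of the proof.** Start with $i=0$, $\tau=\eta$ and all states heavy. Let $i'\ge i$ be the first phase at which (i) or (ii) fails, and apply the lemma. If $i'$ is finite, declare light every state that violates (i) at $i'$, replace $\tau$ by $M^2\tau$, and restart from $i'$. The initial hypotheses of the lemma hold again, provided no state $s\preceq x_\star$ has been declared light.

Each restart either creates a light state or occurs at a new change of the signs in (ii). As a function of the tilt, each difference $z(s)-z(t)$ is a linear combination of at most $K^L$ real exponentials. By Rolle's theorem, it is identically zero or has fewer than $K^L$ zeros. The number of restarts is thus at most $n_0=|\mathsf S|+2K^L|\mathsf S|^2$, and $\tau\le M^{2n_0}\eta$ throughout.

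Suppose that $p_\star\ge M^{2n_0+2}\eta$. A state $s\preceq x_\star$ has $z_j(s)\ge p_\star\ge M^2\tau$, so it never violates (i). The construction therefore covers every phase. Dividing the bound on $Q_j-z_j$ by $z_j(\varnothing)\ge p_\star$ proves the first assertion, and Lemma B.1 with $c=p_\star/2$ proves the second. If $p_\star<M^{2n_0+2}\eta$, the first assertion is trivial for large $C$. □

### B.3 Proof of Theorem 4.1

Call a state other than $\varnothing$ *pure of color $y$* if all its visible tokens equal $y$, and *mixed* if it shows two different tokens. All rewards are nonnegative, so weights never decrease. A mixed state has $F_j=1$. It keeps its initial weight, which is at most $\varepsilon/9$, and the denoiser at this state remains uniform.

The iteration preserves symmetry in the positions. At a given phase, let $v_y$ be the weight, and $F_y$ the critic value, of a state whose only visible token is $y$. Define

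$$w_y=\frac{v_y}{v_1+v_2+v_3},\qquad\pi_y=\frac{q_j(\mathbf y)}{q_j(X^1=y)},\qquad R=\frac{w_3}{w_1w_2},\qquad\psi(w)=\mathbb E\big[w^{|B_1|}\big].$$

With $\rho_3=1$, the two critics are $F_y=1+(\mathrm e^{\delta_j\rho_y}-1)\pi_y$ and $F_y=\mathrm e^{\delta_j\rho_y\pi_y}$. Initially, $v_1,v_2\in[0.49,0.5]$ and $v_3\le10\mu/9$, so $R\le5\mu$.

**Bounds on the generated law.** Let $\{y,y'\}=\{1,2\}$. A pure state $s$ of color $y$ has $q_j(s)\le q_j(X^1=y)$, and hence $F_j(s)\ge F_y$ at every phase. Since $u_0(s)\ge0.49$, it follows that $u_j(s)\ge v_y/2$.

At such a state, a given token therefore differs from $y$ with probability at most $4\varepsilon/(9v_y)$. If the first block has color $y$, the output differs from $\mathbf y$ with probability at most $\mu/(2v_y)\le1.1\mu$.

The event $X^1=y$ requires either a token other than $y'$ in the first block, or a later departure from color $y'$. Using $\psi(w_{y'})\le w_{y'}$ and $w_{y'}/v_{y'}=w_y/v_y$, we get

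$$q_j(\mathbf y)\ge(1-1.1\mu)\psi(w_y),\qquad q_j(X^1=y)\le b(w_y+w_3)+1.1\mu w_y. \tag{14}$$

On the event defining $\kappa$, the two smallest positions of $B_1$ receive the tokens 1 and 2, in either order, with probability $2w_1w_2$. Position 1 is then filled uniformly. Thus

$$q_j(\mathbf 3)\le\psi(w_3)\le w_3,\qquad q_j(X^1=3)\ge q_j(\mathbf 3)+\tfrac23\kappa w_1w_2. \tag{15}$$

**An invariant region.** Suppose that $R\le5\mu$, and let $y\in\{1,2\}$. Then $w_3\le5\mu w_y$, and (14) gives $\pi_y\ge0.9\,\psi(w_y)/(bw_y)$. The function $\psi(w)/w$ is nondecreasing. By (15) and (7),

$$\pi_3\le\frac{3R}{2\kappa}\,\frac{\psi(w_3)}{w_3}\le\frac{9b\mu}{\kappa}\,\pi_y\le0.9\,\rho\,\mathrm e^{-(1-\rho)\delta_j}\pi_y.$$

For both critics, this implies

$$F_3-1\le0.9\,(F_y-1),\qquad y\in\{1,2\}. \tag{16}$$

For the exponential critic, use the concavity bound $\rho(1-\mathrm e^{-\delta})\le1-\mathrm e^{-\rho\delta}$. For the first-order critic, use $F_3\le F_y^{0.9}\le1+0.9(F_y-1)$.

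Let $\bar F=\sum_yw_yF_y$. One phase multiplies $R$ by $F_3\bar F/(F_1F_2)$. By (16), $F_3\le\min\{F_1,F_2\}$ and $\bar F\le\max\{F_1,F_2\}$, so this factor is at most 1. Hence $R\le5\mu$ at all phases, and $q_j(\mathbf 3)\le w_3\le R/4\le5\mu/4$.

**Extinction.** At each phase, some $y\in\{1,2\}$ has $w_y\ge1/3$. For this $y$, (14) gives $\pi_y\ge q_j(\mathbf y)\ge0.9\cdot3^{-L}$. Thus $F_y\ge1+c\delta_j$, with $c=0.9\rho3^{-L}$. By (16),

$$\frac{\bar F}{F_3}\ge1+\frac{F_y-1}{30F_y}\ge1+\frac{c\,\delta_j}{30(1+c\bar\delta)}.$$

Each phase divides $w_3$ by $\bar F/F_3$. Since $\sum_j\delta_j=\infty$, we conclude that $w_3\to0$. Finally, $p^{a_j}(\mathbf 3)\to1$ because $\mathbf 3$ is the unique maximizer. □

### B.4 Proof of Proposition 4.2

We keep the notation of Section B.3. The weights $v_1=v_2\ge0.49$ are now constant, and (15) still holds.

(a) While $v_3\le3\mu$, we have $1\le v_1+v_2+v_3\le1.03$ and $R\le13\mu$. Then (15) gives $\pi_3\le20\mu/\kappa$, so

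$$\log F_3\le(\mathrm e^{\delta_j}-1)\pi_3\le35\,\delta_j\mu/\kappa.$$

By induction, $v_3\le\frac{10}9\mathrm e^{7/8}\mu\le3\mu$ whenever $a_j\le\kappa/(40\mu)$. Finally, $q_j(\mathbf 3)\le w_3\le v_3$.

(b) Put $\gamma=\frac1{16}\min\{1,\kappa/\mu\}$. At phase zero, (15) gives

$$1-\pi_3\ge\frac{0.16\kappa}{10\mu/9+0.16\kappa}\ge2\gamma.$$

Hence $F_3\le\mathrm e(1-1.2\gamma)$ at that phase, and $F_3\le\mathrm e$ afterwards. Put $o_j=\mu\mathrm e^j/(1-\mu)$. The initial weight $v_3=\mu+\varepsilon/3$ tends to $\mu$ as $\varepsilon\to0$. For small $\varepsilon$, we therefore have $w_3/(1-w_3)\le(1-\gamma)o_j$ for all $j\ge1$.

The odds of $\mathbf 3$ under $p^{a_j}$ are at least $o_j$. Choosing $j\ge1$ with $o_j\in[1,\mathrm e]$ gives

$$p^{a_j}(\mathbf 3)-q_j(\mathbf 3)\ge\frac{\gamma o_j}{(1+o_j)^2}\ge\frac\gamma6.\qquad\square$$

### B.5 Proof of Theorem 4.4

(a) Every plan samples a product distribution exactly, so $q_0=p^0$. Then $u_1(s)=\sum_{x\succeq s}p^0(x)\mathrm e^{Ar(x)}$, and $d_1$ is the exact denoiser of $p^A$. Sequential plans produce $p^A$.

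(b) Use the notation of Section B.3, and put $\beta=\rho/5$. Note that $\nu\le1/100$. Since $1\le F_j\le\mathrm e^{\delta_j}$, with $F_j=1$ at mixed states, three facts hold at every phase:

- At every state, token 3 has probability at most $\nu\mathrm e^{a_j}$.
- At a mixed state, token 3 has probability $\nu$.
- At a pure state of color 1, token 1 has probability at least $0.49$.

Symmetry between tokens 1 and 2 gives $w_1=w_2$ and $q_j(X^1=1)\le1/2$.

We prove by induction that $v_3\le2\nu$. Initially $v_3=\nu$. Suppose the bound holds up to phase $n$. For $j\le n$ we have $w_1\ge0.49$, so $\pi_1\ge2(0.49)^3\ge1/5$ and $F_1=F_2\ge\mathrm e^{\beta\delta_j}$. Consequently,

$$w_3\le2.1\,\nu\,\mathrm e^{-\beta a_j}\qquad(j\le n). \tag{17}$$

Considering the first two tokens drawn gives

$$q_j(\mathbf 3)\le w_3\min\{1,\nu\mathrm e^{a_j}\}\le w_3(\nu\mathrm e^{a_j})^{\beta/2}.$$

The argument for (15) gives $q_j(X^1=3)\ge2\kappa w_1w_2\nu\ge0.48\kappa\nu$. Thus $\pi_3\le5\kappa^{-1}\nu^{\beta/2}\mathrm e^{-\beta a_j/2}$. Using $\log F_3\le2\delta_j\pi_3$ and (8), we find at phase $n+1$ that

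$$\log\frac{v_3}\nu\le\frac{10}\kappa\,\nu^{\beta/2}\Big(1+\frac2\beta\Big)\le\frac{110}{\kappa\rho}\,\nu^{\rho/10}\le\frac{110}{160}<\log2.$$

This closes the induction. The result follows from (17) and $q_j(\mathbf 3)\le w_3$. □

### B.6 Proof of Proposition 5.1

We may assume $\eta<1$. Let $c>0$ be the smallest entry of $d_0$, and put $\Phi_j(s)=\sum_{i<j}\log F_i(s)\ge0$. Then $d_j^\ell(y\mid s)\propto d_0^\ell(y\mid s)\mathrm e^{\Phi_j(s^{\ell\to y})}$.

Call a state *viable* if it has a completion in $\mathsf G$. All other states have $\Phi_j=0$. A sequential step from a viable state therefore stays viable with probability at least $c$. Hence $q_j(\mathsf G)\ge(1-\eta)c^L$ for all $j$, and

$$T_j:=\Phi_j(\varnothing)\ge(1-\eta)c^La_j\to\infty.$$

Both critics are increasing functions of $q_i(\mathsf G\mid s)$. For each masked position $\ell$, this probability is an average of its values at the children. Thus $\log F_i(s)\le\sum_y\log F_i(s^{\ell\to y})$, and summing over phases gives

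$$\max_y\Phi_j(s^{\ell\to y})\ge\Phi_j(s)/K.$$

From a state with $\Phi_j\ge T$, a sequential step consequently reaches a state with $\Phi_j<T/(2K)$ with probability at most $c^{-1}\mathrm e^{-T/(2K)}$. After $L$ steps, the output has $\Phi_j>0$ except with probability at most $Lc^{-1}\exp(-T_j/(2K)^L)$, which tends to zero. A clean sequence with $\Phi_j>0$ belongs to $\mathsf G$, and sequential plans have total probability $1-\eta$. □

### B.7 Proof of Theorem 5.2

(a) Let $\lambda_k$ be the supremum of $\log(1/u_j(s))$ over all phases and all $s\preceq x_\star$ with at most $k$ masks. Put $\theta=\log(L/p_\star)+2$. Since $F_j(x_\star)=1$, we have $\lambda_0=\log(1/p_\star)\le\theta$.

Let $k\ge1$, and let $s\preceq x_\star$ have at most $k$ masks. Jensen's inequality and Lemma B.1 give

$$\log F_j(s)\ge\delta_j\,\mathbb E_{q_j^s}[r]\ge-\delta_j\min\{1,L\mathrm e^{\lambda_{k-1}-\Delta a_j}\}.$$

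Sum over $j$, using (8) and $u_0(s)\ge p_\star$, to obtain

$$\lambda_k\le\log\frac1{p_\star}+1+\frac{\lambda_{k-1}+\log L+1}\Delta\le\frac{\lambda_{k-1}+\theta}\Delta.$$

Thus $\lambda_k\le(k+1)\theta\Delta^{-k}$. Apply Lemma B.1 at $s=\varnothing$ with $c=\mathrm e^{-\lambda_{L-1}}$.

(b) Let $\widehat F_j$ be the exponential completion critic for a uniformly random sequential order and the same denoiser $d_j$. Conditioning on the first step gives

$$\widehat F_j(s)=\frac1{|\mathcal M(s)|}\sum_{\ell\in\mathcal M(s)}\sum_yd_j^\ell(y\mid s)\,\widehat F_j(s^{\ell\to y}).$$

An exchangeable plan conditioned on being sequential has a uniform order. Since $\mathrm e^{\delta_jr}\in[\mathrm e^{-\delta_j},1]$, it follows that

$$|\log F_j-\log\widehat F_j|\le\eta(\mathrm e^{\delta_j}-1)\le2\eta\delta_j.$$

By (3), $\sum_yd_j^\ell(y\mid s)F_j(s^{\ell\to y})=U_{j+1}(s,\ell)/U_j(s,\ell)$. Concavity of the logarithm therefore gives

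$$\log F_j(s)\ge\frac1{|\mathcal M(s)|}\sum_{\ell\in\mathcal M(s)}\log\frac{U_{j+1}(s,\ell)}{U_j(s,\ell)}-4\eta\delta_j.$$

Sum over phases and use $U_0(s,\ell)=u_0(s)$. For $s\prec x_\star$, keeping only the correct child in $U_j(s,\ell)$ yields

$$\log u_j(s)\ge\frac1{|\mathcal M(s)|}\sum_{\ell\in\mathcal M(s)}\log u_j\big(s^{\ell\to x_\star^\ell}\big)-4\eta a_j.$$

Induction on the number of masks, starting from $u_j(x_\star)=p_\star$, gives $u_j(s)\ge p_\star\mathrm e^{-4L\eta a_j}$ for every $s\preceq x_\star$. Lemma B.1 completes the proof. □
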